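# When Does Zero-Violation Safety Need Samples? A Lie-Algebraic Test for Continuous Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how often a system with unknown drift must be measured if it is never to leave a safe set. The input fields and the sensor are smooth and known, inputs are unconstrained, and measurements are exact. The drift is time-varying and bounded by $M$, and the safe set is a small ball of radius $r$ around a known regular initial state. We show that the optimal sampling rate is $0$, $\Theta(M/r)$ or $\infty$, and that a Hurwitz test on the Lie brackets of the input fields decides which. We prove this when the input fields generate a finite-dimensional Lie algebra, when the system is indecomposable, and when the state dimension is at most three. For all other systems, we prove it for policies whose error is proportional to the drift. Finally, we construct a six-dimensional system that fails the test and is nevertheless safe without samples, so these restrictions cannot all be removed.

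## I. Introduction

Keeping an uncertain system safe at all times takes information about its state. Ray, Nakahira and Kar [1] asked how little information is enough. They showed that one sample cannot protect a state on the boundary of the safe set. They also showed that an arbitrarily short history suffices when the input matrix has full row rank and is partly known. However, their policy reads the whole state at every instant. It does not tell us how many samples are needed over time, or which quantities must be measured.

This leads to the following questions.

1. Fundamental limits: When are samples needed at all?
2. Minimal information: Which sensors suffice, and how often must they be read?
3. Achievable performance: Is there an algorithm that attains this rate, also for underactuated systems?

The answers are governed by one space of matrices. Take the linear combinations of the input fields and their Lie brackets that vanish at the initial state, and let $\mathcal A$ be the set of their Jacobians there. Our results, which concern small balls around regular points and unconstrained inputs, are as follows.

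1. *An exact test:* Suppose that the Lie algebra is finite-dimensional, the system is indecomposable, or the dimension is at most three. Safety is possible exactly when the brackets span the state space and some matrix in $\mathcal A$ is Hurwitz on the unobservable subspace. It then needs no samples if $\mathcal A$ contains a Hurwitz matrix, and needs rate $\Theta(M/r)$ otherwise (Theorem III.4).
2. *A reason for feedback:* In these classes, a bracket-generating system that fails the test obeys a weighted form of Liouville's law (Theorem III.1). No input can shrink the weighted volume of the set of possible states, while the drift enlarges it linearly in time.
3. *The scope of the test:* The test is exact for every regular system if the error must be proportional to the drift. Without that requirement it fails in dimension six, where uncertainty can be folded instead of contracted (Theorem IV.1).

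**Related Work.** Safety with unknown dynamics has been obtained from sufficiently fast sampling [2] and from continuous output measurements [3]. These results give sufficient conditions. Xue and Guo [4] proved limits on the sampling period for a scalar system with constant input gain. Data-rate theory bounds the information needed for control by volume growth [5], [6], and uses the Brunn–Minkowski inequality to handle disturbances [5]. We borrow that idea, but ordinary volume is not enough here, because the inputs may be able to shrink it.

Stabilization without measurements is the subject of vibrational control [7], [8]. Meerkov's trace criterion for linear systems [7], and its analogue for noise [9], are the closest precedents for our test. Agrachev and Sarychev [10], [11] steer whole sets of states with one input when the Lie algebra approximates enough vector fields. Our algorithm relies on their flow approximation theorem. The observation space is due to Hermann and Krener [12], and Coron [13] stabilized controllable and observable systems by output feedback. Our sensors need not make the system observable.

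To our knowledge, the necessary and sufficient test, the conservation law and the counterexample are new. The proofs use classical tools from transitive Lie algebras [14], [15].

**Organization of the paper.** Section II states the problem. Section III gives the limits and the algorithm, Section IV the counterexample, and Section V worked examples. Section VI concludes. The proofs are in the appendix.

**Notation.** $B_r$ is the closed Euclidean ball of radius $r$ around $0$. For a vector field $X$, we write $DX$ for its Jacobian, $e^{tX}$ for its flow, and $X\eta$ for the derivative of a function $\eta$ along $X$. The Lie bracket is $[X,Y]=DY\,X-DX\,Y$. A matrix is *Hurwitz on* an invariant subspace if all eigenvalues of its restriction have negative real part. Every matrix is Hurwitz on $\{0\}$. The largest solvable ideal of a Lie algebra $\mathfrak g$ is $\operatorname{rad}\mathfrak g$.

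## II. Model and Problem Statement

**System model.** We consider
$$\dot x_t=f(t,x_t)+\sum_{i=1}^p u_{i,t}\,g_i(x_t),\qquad y_t=h(x_t),\qquad x_0=0\in\mathbb R^d. \tag{1}$$
The fields $g_i$ and the vector-valued sensor $h$ are smooth and known, and so is the initial state. The drift $f$ is unknown. It is measurable in $t$, uniformly Lipschitz in $x$, and satisfies $\|f\|:=\sup|f|\le M$ for a known $M>0$. Unlike [1], we let the drift depend on time. As in the impossibility theorem of [1], the input fields are fully known.

Let $\mathcal L$ be the real Lie algebra generated by $g_1,\dots,g_p$. Let $\mathcal O$ be the real span of the functions $g_{i_1}\cdots g_{i_k}h_j$ with $k\ge0$. Define
$$\mathfrak k=\{X\in\mathcal L: X(0)=0\},\qquad \mathcal A=\{DX(0):X\in\mathfrak k\},\qquad N=\bigcap_{\eta\in\mathcal O}\ker d\eta(0).$$
Then $\mathcal A$ is a Lie algebra of matrices. It preserves the *unobservable subspace* $N$, since $d(X\eta)(0)=d\eta(0)DX(0)$ for $X\in\mathfrak k$. The *rank condition* is that $\{X(0):X\in\mathcal L\}=\mathbb R^d$.

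Our lower bounds use the following assumptions.

1. **Assumption 1 (regularity).** The spaces $\{X(x):X\in\mathcal L\}$, $\{(X(x),DX(x)):X\in\mathcal L\}$ and $\{d\eta(x):\eta\in\mathcal O\}$ have constant dimension for $x$ near $0$.
2. **Assumption 2 (structure).** At least one of the following holds:
   - (a) $\mathcal L$ is finite-dimensional;
   - (b) $\mathfrak k$ is a maximal proper subalgebra of $\mathcal L$;
   - (c) $d\le3$.

The dimensions in Assumption 1 are bounded and lower semicontinuous, so every smooth system is regular on an open dense set. Case (a) includes bilinear systems and kinematics on Lie groups and homogeneous spaces. In case (b) we call the system *indecomposable*, because an intermediate subalgebra would split it into a cascade.

**Safety specifications.** A *policy* chooses sample times $t_1<t_2<\cdots$, finitely many in each bounded interval, and a locally bounded measurable input. Each choice is a deterministic function of the readings $y_{t_k}$ obtained so far. Let $x^f$ be the closed-loop trajectory under drift $f$.

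**Definition II.1.** A policy is *safe* if $x^f_t\in B_r$ for all $t\ge0$ and all $\|f\|\le M$. It is *proportionally safe* if, for all such $t$ and $f$,
$$|x^0_t|\le \frac r2,\qquad |x^f_t-x^0_t|\le\frac r2\cdot\frac{\|f\|}{M}.$$

Proportional safety implies safety. Our upper bounds apply to any safe set that contains $B_r$, and our lower bounds for safe policies to any safe set contained in $B_r$.

**Problem statement and design objectives.** The *sampling rate* of a policy is
$$\limsup_{T\to\infty}\ \frac1T\sup_{\|f\|\le M}\#\{k:t_k\le T\}.$$
Let $R(r,M)$ be its infimum over safe policies, and $R^*(r,M)$ its infimum over proportionally safe policies, with $\inf\emptyset=\infty$. We want to determine these rates from $g$ and $h$.

**Definition II.2.** The system has

- *type $0$* if the rank condition holds and $\mathcal A$ contains a Hurwitz matrix;
- *type $1$* if it does not have type $0$, the rank condition holds, and some matrix in $\mathcal A$ is Hurwitz on $N$;
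- *type $\infty$* otherwise.

## III. Fundamental Limits and Safe Control Algorithm

We first identify what prevents safety, and then give an algorithm that succeeds in the remaining cases. The following structural result is proved in Appendix VIII.

**Theorem III.1 (Contraction or conservation).** *Let Assumptions 1 and 2 and the rank condition hold. Then exactly one of the following is true.*

1. *Some matrix in $\mathcal A$ is Hurwitz on $N$.*
2. *Near $0$ there are coordinates $(\xi^1,\dots,\xi^m,z)$, with $m\ge1$ nonempty blocks $\xi^j\in\mathbb R^{d_j}$ and a possibly empty block $z$, in which the drift-free system is a cascade*
$$\dot\xi^j=\sum_i u_i\,g_i^j(\xi^j,\dots,\xi^m,z),\qquad \dot z=\sum_iu_i\,g_i^z(z),\qquad y=h(z). \tag{2}$$
*Moreover, there are constants $a_j\ge0$, not all zero, and a smooth function $\psi$ such that*
$$\sum_{j=1}^m a_j\operatorname{div}_{\xi^j}g_i^j=g_i\psi,\qquad i=1,\dots,p. \tag{3}$$

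With a single block of weight one and no $z$, equation (3) says that all inputs preserve the volume $e^{-\psi}d\xi$. With several blocks, the conserved quantity is a mixed Lebesgue norm. Appendix IX proves the resulting limit.

**Theorem III.2 (Fundamental limit).** *Let Assumption 1 hold. Consider the proportionally safe policies or, if Assumption 2 holds, all safe policies. There are $r_0,C>0$, depending only on $g$ and $h$, such that the following hold for $r\le r_0$ and $M>0$.*

1. *If the system has type $\infty$, there is no such policy.*
2. *If $\mathcal A$ contains no Hurwitz matrix, every such policy, when run with $f=0$, takes a sample in every time interval of length $Cr/M$.*

The drifts used for part 1 either defeat every input or leave the whole output signal unchanged. Continuous measurement would therefore not help.

We now describe the algorithm for types $0$ and $1$. For type $0$ we discard the sensor, that is, we set $h=0$ and $N=\mathbb R^d$. Choose:

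- a field $X\in\mathfrak k$ such that $A=DX(0)$ is Hurwitz on $N$;
- functions $\eta_1,\dots,\eta_q$ of the form $g_{i_1}\cdots g_{i_k}h_j$ whose differentials at $0$ are independent and have common kernel $N$, and put $z(x)=\eta(x)-\eta(0)$;
- fields $Y_1,\dots,Y_q\in\mathcal L$ with $dz(0)Y_l(0)=-e_l$, which exist by the rank condition.

A function $g_{i_1}\cdots g_{i_k}h_j$ is estimated from $2^k$ samples by
$$\delta^{-k}\sum_{b\in\{0,1\}^k}(-1)^{k-b_1-\dots-b_k}\,h_j\big(e^{\delta b_kg_{i_k}}\cdots e^{\delta b_1g_{i_1}}x\big). \tag{4}$$

---

**Algorithm 1: Probe, Correct and Contract**

**Input:** $X$, the $\eta_l$ and $Y_l$, and the bound $M$.

**Hyper-parameters:** probe step $\delta$, flow time $\tau$, burst length $\Delta$ and radius $\rho$.

Repeat the following cycle, with steps 1–3 compressed into time $\Delta$.

1. Visit each point in (4), sample $y$ there, and return by reversing the input. Form the estimate $c$ of $z(x)$.
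2. Play an input that approximates the flow of $\sum_l c_lY_l$ for unit time.
3. Play an input that approximates the flow of $X$ for time $\tau$.
4. Play $u=0$ for time $\rho/(3M)$.

---

For type $0$, steps 1 and 2 are empty and the algorithm is a periodic open-loop input. Its guarantee is proved in Appendix VII and needs neither assumption.

**Theorem III.3 (Safety of Algorithm 1).** *Let the system have type $0$ or $1$. There are $r_0,C>0$ such that, for all $r\le r_0$ and $M>0$, Algorithm 1 with suitable parameters is proportionally safe. It takes no samples for type $0$, and has sampling rate at most $CM/r$ for type $1$.*

Theorems III.2 and III.3 together give our main result.

**Theorem III.4 (Optimal sampling rate).** *Let Assumption 1 hold. For all sufficiently small $r$ and all $M>0$,*
$$R^*(r,M)=\begin{cases}0&\text{for type }0,\\ \Theta(M/r)&\text{for type }1,\\ \infty&\text{for type }\infty,\end{cases}$$
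*with constants that depend only on $g$ and $h$. If Assumption 2 also holds, the same formula holds for $R(r,M)$.*

In particular, under both assumptions, if some safe policy for a small ball uses $o(T)$ samples up to time $T$, then a periodic input is safe with none. This is consistent with the impossibility theorem of [1], where the state starts on the boundary and no bound on $f$ is known.

## IV. Safety by Folding

One might expect Assumption 2 to be a matter of technique. The next theorem, proved in Appendix X, shows that some such assumption is needed.

**Theorem IV.1.** *There are finitely many polynomial input fields on $\mathbb R^6$, satisfying the rank condition and Assumption 1 with $h=0$, such that:*

1. *$\mathcal A$ contains no Hurwitz matrix;*
2. *for all $r,M>0$, some periodic open-loop input is safe.*

The state of this system is a point of $\mathbb R^3$, a plane through the point, and a surface density on the plane. Shrinking the plane raises the density, so no field contracts both. The safe input stretches a thin sheet and coils it into a spiral ramp. The area of the sheet grows, yet the sheet fits into a smaller box.

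## V. Examples

**Constant input matrix.** If $g=I$, then $\mathcal A=\{0\}$. Safety requires $N=\{0\}$, and the optimal rate is then $\Theta(M/r)$.

**A small perturbation.** In the plane, take $g_1=(1,0)$ and $g_2=(0,1)-\varepsilon(x_1^2/2,\,x_1x_2)$. Then $[g_1,g_2]=-\varepsilon x$. For every $\varepsilon\ne0$ this system has type $0$ and needs no samples.

**Why weights are needed.** Take $g_1=(1,0)$, $g_2=(0,1)$ and $g_3=(x_1,-2x_2)$. The inputs can shrink area. However, $\mathcal A$ is spanned by $\operatorname{diag}(1,-2)$, and (3) holds with weights $(2,1)$. Samples are therefore necessary. Either coordinate alone is a sufficient sensor, although it leaves the other unobservable.

**Bicycle kinematics.** Let the input be the velocity of the front wheel, and let $\vartheta$ be the heading:
$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot\vartheta=-u_1\sin\vartheta+u_2\cos\vartheta.$$
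Here $\mathcal L$ is spanned by $\partial_1,\partial_2,\partial_\vartheta,\sin\vartheta\,\partial_\vartheta$ and $\cos\vartheta\,\partial_\vartheta$. Hence $\mathcal A$ is spanned by $\operatorname{diag}(0,0,1)$. A position sensor gives type $1$, so the heading can be kept safe without being observable. A heading sensor gives type $\infty$.

## VI. Conclusion and Future Work

For small balls around regular points, a Hurwitz test determines which sensors permit zero-violation safety and how often they must be read. The test is exact for proportional safety in general, and for safety under Assumption 2. For safety alone it can fail in dimension six, and we have not settled dimensions four and five. Algorithm 1 uses large, fast inputs and exact samples. The cost of input bounds, sensor noise and uncertainty in $g$ remains open.

# APPENDIX

## VII. Proof of Theorem III.3

We use the following case of [10, Theorem 3].

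**Lemma VII.1.** *Consider finitely many smooth vector fields, bounded together with their derivatives. Let $\Psi_s$, $0\le s\le1$, be the flow of a linear combination of these fields and finitely many of their iterated brackets, with piecewise constant coefficients. For every compact $K$ and $\varepsilon>0$, there is a bounded input for the original fields whose drift-free flow is within $\varepsilon$ of $\Psi_s$ in $C^1(K)$ for all $s$.*

We only use trajectories in compact sets, so a cutoff supplies the boundedness. An input $v$ on $[0,1]$ can be compressed to $\Delta^{-1}v(t/\Delta)$ on $[0,\Delta]$ without changing its drift-free path. By Gronwall's inequality, for small $\Delta$ the drift then moves the trajectory by at most $C_v\Delta\|f\|$.

*Proof (Theorem III.3).* **The ideal burst.** Let $\Psi_s(x,c)$ follow the flow of $\sum_lc_lY_l$ for unit time and then the flow of $X$ for time $\tau$, reparametrized by $s\in[0,1]$. Since $\Psi_s(0,0)=0$, it is defined near $(0,0)$. The derivative of $x\mapsto\Psi_1(x,z(x))$ at $0$ is
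$$e^{\tau A}\Pi,\qquad \Pi=I+\sum_lY_l(0)\,dz_l(0).$$
As $dz(0)\Pi=0$, the range of $\Pi$ lies in $N$. We can therefore fix $\tau$ with $\|e^{\tau A}\Pi\|\le1/8$.

Choose $\rho_0>0$ and $C_1\ge2$ so that, on $B_{2\rho_0}$, the derivative of $x\mapsto\Psi_s(x,z(x))$ has norm at most $C_1-1$ for all $s$, and at most $1/4$ for $s=1$. Put $r_0=(2C_1+2)\rho_0$ and $\rho=r/(2C_1+2)$.

**The actual burst.** Apply Lemma VII.1 on the space of pairs $(x,c)$, with $\dot c=0$, to the fields $g_i$ and $c_lg_i$. Their Lie algebra contains $X$ and every $c_lY_l$. This gives inputs for steps 2 and 3 that are affine in $c$ and approximate $\Psi_s$ in $C^1$.

As $\delta\to0$, expression (4) converges in $C^1$ on compact sets to $g_{i_1}\cdots g_{i_k}h_j$. The drift-free probing motion converges to the identity in $C^1$, and it ends exactly where it started. Let $G_s(x)$ be the drift-free motion during the whole burst from $x$. With $\delta$ and $\varepsilon$ small, we have on $B_{2\rho}$
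$$\|DG_s\|\le C_1,\qquad \|DG_1\|\le\tfrac13,\qquad |G_s(0)|\le\rho/3.$$

Put $\beta=\|f\|/M\le1$. The drift changes the samples, hence $c$, and hence the whole burst by $O(\Delta\|f\|)$. Choose $\Delta$ so that the change in the state is at most $\beta\rho/3$. Step 4 adds at most $\beta\rho/3$.

**Iteration.** Let $\epsilon_k$ be the distance between $x^f$ and $x^0$ at the start of cycle $k$. By induction, $|x^0|\le\rho$ and $\epsilon_k\le\beta\rho$ at these times, because
$$\epsilon_{k+1}\le \epsilon_k/3+2\beta\rho/3.$$
At all times, therefore, $|x^0_t|\le(C_1+1)\rho=r/2$ and $|x^f_t-x^0_t|\le(C_1+1)\beta\rho=\beta r/2$.

Each cycle lasts at least $\rho/(3M)$. The number of samples in a cycle depends only on the $\eta_l$, and is zero for type $0$. ∎

## VIII. Proof of Theorem III.1

We need three lemmas. Consider a real matrix Lie algebra and a strictly increasing flag of invariant subspaces. Let $\tau_j(A)$ be the trace of $A$ on the $j$th quotient. We call the flag *balanced* if $\sum_ja_j\tau_j=0$ for some $a_j\ge0$, not all zero.

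**Lemma VIII.1.** *Let $\mathfrak g$ be a real matrix Lie algebra.*

1. *On an irreducible subquotient, all eigenvalues of any $A\in\operatorname{rad}\mathfrak g$ have the same real part.*
2. *If an invariant flag is not balanced, some $A\in\operatorname{rad}\mathfrak g$ has $\tau_j(A)<0$ for all $j$.*
3. *If no element of $\mathfrak g$ is Hurwitz on an invariant subspace, every composition series of that subspace is balanced.*

*Proof.* The ideal $[\mathfrak g,\operatorname{rad}\mathfrak g]$ acts as zero in every irreducible finite-dimensional representation [16, Ch. I, §5.3]. Thus $A$ commutes with the action on the subquotient. The spectral subspace of $A$ for a given real part is then invariant, which proves part 1.

Gordan's theorem of the alternative gives $A\in\mathfrak g$ with all $\tau_j(A)<0$. Traces vanish on commutators and $\mathfrak g=[\mathfrak g,\mathfrak g]+\operatorname{rad}\mathfrak g$, so we may take $A$ in the radical. This proves part 2. For a composition series, part 1 shows that this $A$ is Hurwitz, which proves part 3. ∎

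The next lemma is the usual reduction of the frame bundle of a transitive geometry [14].

**Lemma VIII.2.** *Let Assumption 1 and the rank condition hold. Near $0$ there is a smooth invertible matrix $P(x)$, with $P(0)=I$, such that*
$$A_X(x):=P^{-1}(DX\,P-XP)(x)\in\mathcal A\qquad\text{for all }X\in\mathcal L. \tag{5}$$

*Proof.* Lift $X$ to the field $\hat X(x,Q)=(X(x),DX(x)Q)$, where $Q$ is an invertible matrix. Lifting preserves brackets. By Assumption 1, the lifts span an involutive distribution $\mathcal D$ of constant rank. Let $\Sigma$ be a connected integral manifold through $(0,I)$.

The lifted flows preserve $\mathcal D$ and commute with right multiplication of $Q$. Any two points of $\Sigma$ are joined by finitely many of these flows. Hence the set
$$\{B:(0,QB)\in\mathcal D(x,Q)\}$$
is the same at every point of $\Sigma$. At $(0,I)$ it equals $\mathcal A$.

By the rank condition, the projection from $\Sigma$ to $x$ has a local section $(x,P(x))$ through $(0,I)$. Both $\hat X$ and $(X,XP)$ are tangent to $\Sigma$. Their difference is $(0,PA_X)$, so $A_X\in\mathcal A$. ∎

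We record three consequences.

First, a tangent vector $P\zeta$ carried by the flow of $X$ satisfies $\dot\zeta=A_X\zeta$. So for every $\mathcal A$-invariant subspace $F$, the flows of $\mathcal L$ preserve the distribution $P(x)F$. By the rank condition, compositions of these flows carry $0$ to every nearby point.

Second, by Assumption 1, all functions in $\mathcal O$ are locally functions of $d-\dim N$ independent ones, which we call $z$. Each $Xz_l$ lies in $\mathcal O$, so the flows preserve the distribution $\ker dz$. It follows that
$$\ker dz(x)=P(x)N. \tag{6}$$

Third, a drift tangent to this distribution does not enter the closed equation for $z$, and so does not affect $y$. We call such a drift *hidden*.

Now put $\mathfrak n=\{X\in\mathcal L:X(0)\in N\}$. This is a subalgebra, because $[X,Y]\eta=X(Y\eta)-Y(X\eta)$ vanishes at $0$ for $X,Y\in\mathfrak n$ and $\eta\in\mathcal O$. Evaluation at $0$ identifies $\mathfrak n/\mathfrak k$ with $N$. For $X\in\mathfrak k$, it identifies the derivation $Y\mapsto[Y,X]$ with $DX(0)$. A chain of subalgebras from $\mathfrak k$ to $\mathfrak n$ thus gives an $\mathcal A$-invariant flag in $N$.

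Lemma VIII.1 supplies a balanced flag of subspaces. To obtain coordinates, we need one made of subalgebras.

**Lemma VIII.3.** *Let Assumption 2 and the rank condition hold, and let no matrix in $\mathcal A$ be Hurwitz on $N$. Then there is a balanced chain of subalgebras*
$$\mathfrak k=\mathfrak k_0\subsetneq\mathfrak k_1\subsetneq\dots\subsetneq\mathfrak k_m=\mathfrak n.$$

*Proof.* **Cases (b) and (c).** Take a chain that cannot be refined, and suppose it is not balanced. Lemma VIII.1 gives $A\in\operatorname{rad}\mathcal A$ with negative trace on each quotient.

We claim that $A$ is Hurwitz on $\mathfrak k_1/\mathfrak k$. Following Weisfeiler [15], let $E_0=\mathfrak k$, choose an irreducible submodule $E_1/E_0$ of $\mathfrak k_1/\mathfrak k$, and put $E_{l+1}=E_l+[E_1,E_l]$. These spaces exhaust $\mathfrak k_1$, since $\mathfrak k$ is maximal in it. The bracket induces $\mathfrak k$-equivariant surjections
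$$(E_1/E_0)\otimes(E_l/E_{l-1})\longrightarrow E_{l+1}/E_l.$$
By Lemma VIII.1, the eigenvalues of $A$ on $E_1/E_0$ have a common real part $\lambda$. On $E_l/E_{l-1}$ their real part is then $l\lambda$. The negative trace forces $\lambda<0$, which proves the claim.

In case (b) the chain has a single quotient, so $A$ is Hurwitz on $N$, a contradiction.

In case (c), $A$ is also Hurwitz on every quotient that is irreducible under $\mathfrak k$. This leaves only the situation where $\dim\mathfrak k_1/\mathfrak k=1$, $\dim\mathfrak n/\mathfrak k_1=2$, and there is a $\mathfrak k$-invariant space $\mathfrak k_1\subsetneq E\subsetneq\mathfrak n$ that is not a subalgebra. The bracket then gives an equivariant isomorphism $\Lambda^2(E/\mathfrak k)\to\mathfrak n/E$. So $\mathfrak k$ acts on $\mathfrak k_1/\mathfrak k$, $E/\mathfrak k_1$ and $\mathfrak n/E$ by linear forms $\alpha$, $\beta$ and $\alpha+\beta$, with $\alpha(A)<0$.

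The algebra $\mathfrak k_1$ acts irreducibly on $\mathfrak n/\mathfrak k_1$, since an invariant line would refine the chain. Its image contains the action of $A$, which has distinct real eigenvalues and nonzero trace. By Lemma VIII.1 the image is not solvable. It therefore contains $\mathfrak{sl}_2$, and so equals $\mathfrak{gl}_2$.

The image of $\mathfrak k$ has codimension at most one in $\mathfrak{gl}_2$, so it is the full stabilizer of the line $E/\mathfrak k_1$. Some element of $\mathfrak k$ thus has $\beta=-1$ and $\alpha+\beta=-2$. It is Hurwitz on $N$, a contradiction.

**Case (a).** Suppose there are subalgebras $\mathfrak k\subset\mathfrak k'\subsetneq\mathfrak k''\subset\mathfrak n$ such that $\mathfrak k$ has zero trace on $\mathfrak k''/\mathfrak k'$. Then any chain with this link is balanced. So assume there is no such pair.

*Step 1: a parabolic subalgebra.* Let $\mathfrak s=\mathfrak n/\operatorname{rad}\mathfrak n$. Let $\mathfrak p$ be minimal among the parabolic subalgebras of $\mathfrak s$ that contain the image of $\mathfrak k$, with $\mathfrak p=\mathfrak s$ allowed. Let $\mathfrak q\subset\mathfrak n$ be its preimage. We claim that
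$$\mathfrak q=\mathfrak k+\operatorname{rad}\mathfrak q. \tag{7}$$
Otherwise, the image of $\mathfrak k$ lies in a maximal proper subalgebra $\mathfrak l'$ of the semisimple algebra $\mathfrak l=\mathfrak q/\operatorname{rad}\mathfrak q$. In characteristic zero, such a subalgebra is parabolic or reductive [16, Ch. VIII, §10].

If $\mathfrak l'$ is parabolic, its preimage in $\mathfrak p$ contradicts minimality. If it is reductive, its elements have zero trace on both $\mathfrak l$ and $\mathfrak l'$, and hence on $\mathfrak l/\mathfrak l'$. This gives a pair of the excluded kind. So (7) holds.

*Step 2: the chain below $\mathfrak q$.* Let $\mathfrak r^{(i)}$ be the derived series of $\operatorname{rad}\mathfrak q$. A $\mathfrak k$-invariant space $E$ between $\mathfrak k+\mathfrak r^{(i+1)}$ and $\mathfrak k+\mathfrak r^{(i)}$ equals $\mathfrak k+(E\cap\mathfrak r^{(i)})$, so it is a subalgebra. By (7), $\mathfrak q/\mathfrak k$ therefore has a composition series made of subalgebras. Call its traces $\tau_1,\dots,\tau_k$.

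*Step 3: the traces above $\mathfrak q$.* Write the Langlands decomposition $\mathfrak p=\mathfrak m\oplus\mathfrak a\oplus\mathfrak u$. We use these standard facts [17, §VII.7].

- The radical of $\mathfrak p$ is the sum of $\mathfrak a$, $\mathfrak u$ and the center of $\mathfrak m$. That center acts with imaginary eigenvalues.
- The weights of $\mathfrak a$ on $\mathfrak s/\mathfrak p$ are nonzero, nonnegative combinations of a basis $\alpha_1,\dots,\alpha_\ell$ of $\mathfrak a^*$. Each $\alpha_i$ is itself a weight.
- Ordering the weight spaces by height gives a $\mathfrak p$-invariant flag, and $\mathfrak u$ acts as zero on its quotients.
- For $I\subset\{1,\dots,\ell\}$, adding to $\mathfrak p$ the weight spaces whose weights involve only $\{\alpha_i:i\in I\}$ gives a subalgebra. Let $\mathfrak q_I$ be its preimage in $\mathfrak n$.

Regard each weight as a linear form on $\mathfrak k$ through the homomorphism $\mathfrak k\to\mathfrak p\to\mathfrak a$. Let $W$ be a $\mathfrak k$-subquotient of the quotient of weight $\nu$. By (7), $\operatorname{rad}\mathfrak k$ maps into $\operatorname{rad}\mathfrak p$. So the trace on $W$ agrees with $(\dim W)\nu$ on $\operatorname{rad}\mathfrak k$. Both forms vanish on commutators, so they agree on all of $\mathfrak k$.

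Part 3 of Lemma VIII.1 now gives a relation on $\mathfrak k$,
$$\sum_{j=1}^ka_j\tau_j+\mu=0,\qquad \mu=\sum_{i=1}^\ell c_i\alpha_i, \tag{8}$$
where the $a_j$ and $c_i$ are nonnegative and not all zero.

*Step 4: the chain above $\mathfrak q$.* The trace $\rho_I$ on $\mathfrak q_I/\mathfrak q$ is a combination of $\{\alpha_i:i\in I\}$ with strictly positive coefficients. Let $I_1=\{i:c_i>0\}$. Subtract from $\mu$ the largest multiple of $\rho_{I_1}$ that leaves nonnegative coefficients. The support shrinks, and repeating gives
$$\mu=\sum_lb_l\,\rho_{I_l},\qquad b_l>0,\qquad I_1\supsetneq I_2\supsetneq\cdots.$$
Append the nested algebras $\mathfrak q_{I_l}$, and then $\mathfrak n$, to the chain of Step 2. Each $\rho_{I_l}$ is a sum of traces on quotients of the resulting chain. By (8), this chain is balanced. ∎

*Proof (Theorem III.1).* Suppose that alternative 1 fails. Take the chain of Lemma VIII.3, with weights $a_j$ and traces $\tau_j$. Let $F_j=\{X(0):X\in\mathfrak k_j\}$ and $\mathcal F_j(x)=P(x)F_j$.

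Each $\mathcal F_j$ is involutive. Indeed, given sections $Z_1,Z_2$, choose $X_1,X_2\in\mathfrak k_j$ with the same values at $0$. Since $[Z_1-X_1,Z_2-X_2](0)=0$,
$$[Z_1,Z_2](0)=[X_1,Z_2](0)+[Z_1,X_2](0)-[X_1,X_2](0).$$
The first two terms lie in $F_j$ because $\mathcal F_j$ is invariant. The third lies in $F_j$ because $\mathfrak k_j$ is a subalgebra. The flows of $\mathcal L$ carry this property to all points near $0$.

Frobenius' theorem for a flag gives a coordinate box in which $\mathcal F_j$ is spanned by the directions $\xi^1,\dots,\xi^j$. Invariance and (6) then give the cascade form (2).

The matrix $A_X$ is characterized by $[X,Pe]=-PA_Xe$ for constant vectors $e$. So (5) remains valid when $X$ and the columns of $P$ are written in the new coordinates. In a basis adapted to the $F_j$, the matrices in (5) are block triangular. Taking the trace of the $j$th diagonal block gives
$$\tau_j(A_X)=\operatorname{div}_{\xi^j}X^j-X\log|\det P_{jj}|.$$
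Multiplying by $a_j$ and summing yields (3), with $\psi=\sum_ja_j\log|\det P_{jj}|$.

Finally, the alternatives exclude each other. The first gives a safe policy for every small ball by Theorem III.3. The second rules this out by Lemma IX.1 below, whose proof uses only (2) and (3). ∎

## IX. Proof of Theorem III.2

**Lemma IX.1.** *Suppose that (2) and (3) hold. There are $r_0,C>0$ with the following property. Let $r\le r_0$, $M>0$ and $T>Cr/M$. For every bounded input on $[s,s+T]$ and every $x_s\in B_r$, some drift with $\|f\|\le M$ and zero $z$-component takes the state out of $B_r$ during this interval.*

*Proof.* Normalize the weights so that $\sum_ja_jd_j=1$, and put $n=\sum_jd_j$. After shrinking the box and adding a constant, we have $-1\le\psi\le0$. Let $L$ be a Lipschitz constant of $\psi$ for the maximum norm.

For small $r$, the ball $B_r$ lies in the interior of the box and satisfies $|\xi|_\infty\le C_0r$. There is also $c_0>0$ such that any signal with $|w_t|_\infty\le M':=c_0M$, added to $\dot\xi$, gives an admissible drift after a cutoff. Suppose that all these drifts keep the state in $B_r$. They all produce the same $z_t$. We will bound $T$.

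*Step 1: a conserved size.* For a nonnegative lower semicontinuous function $F$ on $\mathbb R^n$, define the mixed norm $\|F\|_a$ as in [18]. Take the $L^{1/a_1}$ norm in $\xi^1$, then the $L^{1/a_2}$ norm in $\xi^2$, and so on, using the supremum when $a_j=0$. Our normalization gives
$$\|F(\cdot/\lambda)\|_a=\lambda\|F\|_a,\qquad \|\mathbf 1_{Q_\varepsilon}\|_a=2\varepsilon,\qquad\text{where } Q_\varepsilon=(-\varepsilon,\varepsilon)^n.$$
For an open set $\Omega$ of values of $\xi$ reachable at time $t$, put
$$V_t(\Omega)=\big\|e^{-\psi(\cdot,z_t)}\mathbf 1_\Omega\big\|_a\le 2eC_0r. \tag{9}$$

Let $\Phi$ be the drift-free flow of $\xi$ from time $t$ to time $t'$. By saturating each coordinate outside the box, we may regard $\Phi$ as a block triangular diffeomorphism of $\mathbb R^n$. The determinant $J_j=\det(\partial\Phi^j/\partial\xi^j)$ depends only on $\xi^j,\dots,\xi^m$. Changing variables one block at a time therefore gives
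$$\|F\|_a=\Big\|(F\circ\Phi)\prod_jJ_j^{a_j}\Big\|_a.$$
Liouville's formula and (3) give $\prod_jJ_j^{a_j}=e^{\psi(\Phi(\xi),z_{t'})-\psi(\xi,z_t)}$ on $\Omega$. Hence
$$V_{t'}(\Phi(\Omega))=V_t(\Omega). \tag{10}$$

*Step 2: growth under thickening.* Let $0<\lambda<1$, and suppose that
$$H((1-\lambda)\xi+\lambda\xi')\ge F(\xi)^{1-\lambda}G(\xi')^\lambda\quad\text{for all }\xi,\xi'. \tag{11}$$
The Prékopa–Leindler inequality [19] states that then $\int H\ge(\int F)^{1-\lambda}(\int G)^\lambda$. Condition (11) is thus preserved by integrating out a block. It is also preserved by positive powers and by suprema over a block. Consequently $\|H\|_a\ge\|F\|_a^{1-\lambda}\|G\|_a^\lambda$.

Let $\Omega$ be nonempty, write $V=V_t(\Omega)$, and take $\lambda=2\varepsilon/(V+2\varepsilon)$. Since $\psi\le0$, condition (11) holds for
$$F(\xi)=(e^{-\psi}\mathbf 1_\Omega)((1-\lambda)\xi),\qquad G(\xi)=\mathbf 1_{Q_\varepsilon}(\lambda\xi),\qquad H=e^{L\varepsilon}e^{-\psi}\mathbf 1_{\Omega+Q_\varepsilon}.$$
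Here $\|F\|_a=\|G\|_a=V+2\varepsilon$. By (9), we have $L(V+2\varepsilon)\le1$ when $r_0$ and $\varepsilon$ are small. Thus
$$V_t(\Omega+Q_\varepsilon)\ge e^{-L\varepsilon}(V+2\varepsilon)\ge V+\varepsilon. \tag{12}$$

*Step 3: the drift thickens the reachable set.* Write the drift-free equation as $\dot\xi=b(t,\xi)$, and let $\Lambda$ be a Lipschitz constant of $b$ in $\xi$ for the maximum norm. Divide the interval into equal steps $[s_k,s_{k+1}]$ of small length $\delta\le1/\Lambda$, and put $\varepsilon=M'\delta/2$. With $\Phi_k$ the drift-free flow over step $k$, define
$$\Omega_0=\{\xi_s\},\qquad \Omega_{k+1}=\Phi_k(\Omega_k)+Q_\varepsilon.$$

All these points are reachable. To see this, let $\bar\xi_t$ be the drift-free path from a point of $\Omega_k$, and let $v\in Q_\varepsilon$. The path $\bar\xi_t+(t-s_k)v/\delta$ requires a drift of size at most $\varepsilon/\delta+\Lambda\varepsilon\le M'$.

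The set $\Omega_1$ has size at least $2\varepsilon$. By (10) and (12), each later step adds at least $\varepsilon$. The final size is thus at least $M'T/2$. Comparing with (9) gives $T\le4eC_0r/(c_0M)$. This constant does not depend on the input. ∎

For proportional safety, a first-order argument replaces the conservation law.

**Lemma IX.2.** *Let Assumption 1 and the rank condition hold, and let no matrix in $\mathcal A$ be Hurwitz on $N$. Let $r_0$ be small, and let a drift-free trajectory stay in $B_{r_0}$ during $[s,s+T]$. Then there is a hidden drift $f$, supported in this interval and with $\|f\|\le2$, whose response under the same input satisfies*
$$\Big|\tfrac{\partial}{\partial\varepsilon}\big|_{\varepsilon=0}\,x^{\varepsilon f}_{s+T}\Big|\ge \frac{T}{2d}.$$

*Proof.* Work in a neighborhood where $\|P\|,\|P^{-1}\|\le2$. Take $f=P(x)w_t$, cut off away from $B_{r_0}$, with $w_t\in N$ and $|w_t|\le1$. It is hidden by (6). Write the first variation as $P\zeta$. By (5),
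$$\dot\zeta=A_t\zeta+w_t,\qquad \zeta_s=0,\qquad A_t\in\mathcal A.$$

Let $\Phi_t$ be the transition matrix on $N$ from time $t$ to time $s+T$. By Lemma VIII.1, a composition series of $N$ is balanced. Hence a product of nonnegative powers, not all zero, of the determinants of $\Phi_t$ on its quotients equals $1$. Some eigenvalue then has modulus at least $1$, so $\|\Phi_t\|\ge1$.

It follows that some vector $e$ of an orthonormal basis of $N$ has $\int_s^{s+T}|\Phi_t^\top e|\,dt\ge T/d$. Choosing $w_t=\Phi_t^\top e/|\Phi_t^\top e|$ gives $|\zeta_{s+T}|\ge T/d$. ∎

*Proof (Theorem III.2).* Suppose first that the rank condition fails. Assumption 1 and Frobenius' theorem give a function $\varphi$ near $0$ with $\nabla\varphi(0)\ne0$ and $g_i\varphi=0$ for all $i$. The constant drift $M\nabla\varphi(0)/|\nabla\varphi(0)|$ raises $\varphi$ in a small ball at a rate bounded away from zero, whatever the input. So no policy is safe.

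Now let the rank condition hold, and let the system have type $\infty$. Fix a policy, and consider its input in the run with $f=0$. A hidden drift does not change the readings while the state is near $0$. By induction over the sample times, the policy plays the same input under that drift.

Under Assumption 2, Theorem III.1 and Lemma IX.1 contradict safety. For a proportionally safe policy, Lemma IX.2 gives $T/(2d)\le r/M$ for every $T$, which is also a contradiction. This proves part 1.

For part 2, apply the same results to the system with $h=0$, for which $N=\mathbb R^d$. Take an interval in which the run with $f=0$ has no sample. A drift supported in this interval cannot change the input there. Lemma IX.1 or Lemma IX.2 then bounds its length by a constant times $r/M$. ∎

## X. Proof of Theorem IV.1

**The system.** The state is $(q,\sigma,\omega)$. Here $q=(q',q_3)\in\mathbb R^2\times\mathbb R$, the row vector $\sigma\in\mathbb R^2$ describes the plane $dq_3=\sigma\,dq'$, and $\omega\,dq_1\wedge dq_2$ is an area form on that plane. A vector field $v=(v',v_3)$ on $\mathbb R^3$ transports these objects by the lifted field $\tilde v$:
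$$\dot q=v(q),\qquad \dot\sigma=D_\sigma v_3-\sigma D_\sigma v',\qquad \dot\omega=-\omega\operatorname{tr}D_\sigma v',$$
where $D_\sigma v=\partial_{q'}v+(\partial_3v)\sigma$. Lifting preserves brackets, because it comes from an action of local diffeomorphisms.

The input fields are $\partial_\omega$ and the lifts of all monomial fields of degree at most five. The identity
$$[q_i^2\partial_i,\;q^\beta\partial_j]=(\beta_i-2\delta_{ij})\,q_iq^\beta\partial_j$$
shows by induction that $\mathcal L$ contains the lift of every polynomial field. Indeed, a monomial field $q^\alpha\partial_j$ of degree at least six has either $\alpha_j\ge4$, or $\alpha_i\ge2$ for some $i\ne j$.

The lifts of $\partial_1,\partial_2,\partial_3,q_1\partial_3,q_2\partial_3$, together with $\partial_\omega$, span $\mathbb R^6$ at every point. For regularity, we use Nagano's theorem that a Lie algebra of analytic fields has constant rank along its orbits [20]. Apply it to the fields $\hat X$ defined in the proof of Lemma VIII.2. Their rank is the dimension of $\{(X(x),DX(x))\}$, and their orbits project onto $\mathbb R^6$. So Assumption 1 holds.

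**No Hurwitz matrix.** Every element of $\mathcal L$ has the form $\tilde v+c(q,\sigma)\partial_\omega$, since fields of this form are closed under brackets. If it vanishes at $0$, then $\partial_{q'}v_3(0)=0$. By block triangularity, the spectrum of its Jacobian contains both eigenvalues of $\partial_{q'}v'(0)$ and also $-\operatorname{tr}\partial_{q'}v'(0)$. These three numbers sum to zero, which proves part 1.

**The fold.** The construction stretches and stacks, in the spirit of Smale's solenoid [21]. Identify $\mathbb R^2$ with $\mathbb C$. For $q'\in[-1,1]^2$ and $s\in[0,1]$, put
$$F_s(q')=4^{-s}\,\frac{e^{\mathrm is\lambda}-1}{\mathrm is},\qquad \lambda=200^sq_1+\mathrm iq_2.$$
This family extends smoothly to $F_0=\mathrm{id}$, and $\det DF_s=12.5^se^{-2sq_2}>0$. In particular,
$$|F_1|\le(e+1)/4<1,\qquad \det DF_1\ge12.5\,e^{-2}>1.$$
If two distinct points have the same image under $F_s$, their first coordinates differ by at least $\pi/100$. Hence, for $\kappa>0$, the maps
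$$\Psi_s(q)=\big(F_s(q'),\ \kappa(q_1+q_3/100)\big)$$
are embeddings of $[-1,1]^3$. Precede them by the linear interpolation from the identity to $\Psi_0$, which also consists of embeddings.

Throughout this isotopy the planes remain graphs over $q'$, so the lifted motion of $K=[-1,1]^6$ is bounded. At the end,
$$\sigma\mapsto\kappa\big((1,0)+\sigma/100\big)(DF_1)^{-1},\qquad \omega\mapsto\omega/\det DF_1.$$
For small $\kappa$, the final lifted map therefore sends $K$ into its interior.

**The safe input.** By isotopy extension, both stages are flows of smooth time-dependent fields on $\mathbb R^3$. Approximate these fields, in $C^1$ on a large compact set, by polynomial fields that are piecewise constant in time. Their lifts converge uniformly on the relevant compact set, and so do the lifted trajectories by Gronwall's inequality. We obtain a finite concatenation of lifted polynomial flows that maps $K$ into its interior.

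The scaling
$$(q',q_3,\sigma,\omega)\mapsto(\varepsilon q',\varepsilon^2q_3,\varepsilon\sigma,\varepsilon\omega)$$
takes lifted polynomial fields to lifted polynomial fields. Choose $\varepsilon$ so that the whole scaled motion lies in $B_{r/2}$, and let $K_\varepsilon$ be the scaled box.

By Lemma VII.1 and time compression, some input maps $K_\varepsilon$ into itself, without leaving $B_r$, under every drift with $\|f\|\le M$. Since $0\in K_\varepsilon$, repeating this input is safe for all time. ∎
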